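# Projection onto a Nonnegative Max-Heap in Worst-Case Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Euclidean projection of a vector of length $p$ onto a nonnegative max-heap, the cone of nonnegative vectors that do not increase from parent to child in a given rooted tree. Liu, Sun and Ye compute this projection in $O(p^2)$ time. The best published bound we know for general trees is $O(p\log p)$, which follows from the isotonic regression algorithm of Pardalos and Xue. In this paper, we give an exact deterministic algorithm that takes $O(p)$ time for every tree and every real input, which is optimal. It describes clusters of the tree by small approximate summaries, and refines them ahead of need under a guess of their boundary values. We prove that correct guesses make refinement requests rare, and that wrong guesses cost linear time in total.

## 1 Introduction

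When features are organized in a tree, one often wants a feature to enter a model only together with its parent [11]. Liu, Sun and Ye [1] impose this requirement through the nonnegative max-heap

$$P=\{\mathbf x\in\mathbb R^p:\ \mathbf x\ge0,\ x_i\ge x_j\text{ whenever }i\text{ is the parent of }j\}.$$

Each iteration of a projected gradient method over $P$ then evaluates

$$\pi_P(\mathbf v)=\arg\min_{\mathbf x\in P}\tfrac12\|\mathbf x-\mathbf v\|_2^2. \tag{1}$$

The main result of [1] solves (1) by repeatedly removing a maximal root-tree. This takes $O(p^2)$ time on a general tree and $O(p)$ time on a list, and linear behavior on full binary trees is observed for random inputs. Problem (1) also reduces to least-squares isotonic regression, for which Pardalos and Xue [2] obtained $O(p\log p)$ on rooted trees and $O(p)$ on paths and stars. The bound $O(p\log p)$ was later extended to total variation [3] and to Lipschitz constraints [4]. Stout [5] reached linear time on trees for the $\ell_\infty$ loss, where one searches for a single number, the optimal error. We know of no published linear bound for least squares, even on the full binary tree.

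Our contribution is an algorithm that **solves (1) exactly and deterministically in $O(p)$ worst-case time on every rooted tree** (Theorems 1 and 2). As in [1, 2], an arithmetic operation or a comparison of reals has unit cost. We use no floor function and assume nothing about the magnitudes of the inputs.

Several ingredients come from earlier work. The clusters follow Frederickson [6], and a similar hierarchy appears in [5]. Merging clusters is tree contraction [7] applied to derivative messages like those of [3, 4]. Rounding slopes is familiar from approximate convex dynamic programming [10], and our guesses are medians of medians [9]. Giving each region of a hierarchy a limited amount of speculative work is the idea behind the planar shortest path algorithm of Henzinger et al. [8].

Section 2 presents the algorithm and proves that it is correct. Section 3 supplies its building blocks, Section 4 bounds its running time, and Section 5 concludes.

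## 2 Alta: A Linear-Time Algorithm

Let $\mathbf x^*$ be the projection of $\mathbf v$ onto the cone $Q$ given by the order constraints alone, and put $\mathbf x^+=\max(\mathbf x^*,0)$ and $\mathbf x^-=\min(\mathbf x^*,0)$. It is standard that $\pi_P(\mathbf v)=\mathbf x^+$. Indeed, $\mathbf w=\mathbf v-\mathbf x^*$ is orthogonal to $\mathbf x^*$ and has $\langle\mathbf w,\cdot\rangle\le0$ on $Q$. As $\mathbf x^\pm\in Q$, we get $\langle\mathbf w,\mathbf x^+\rangle=0$. Hence, for $\mathbf y\in P$,
$$\langle\mathbf v-\mathbf x^+,\mathbf y-\mathbf x^+\rangle=\langle\mathbf w,\mathbf y\rangle+\langle\mathbf x^-,\mathbf y\rangle\le0.$$

We therefore compute $\mathbf x^*$. We may assume $v_{\min}<v_{\max}$. We add a node $0$ above the root with fixed value $v_{\max}$, which does not change $\mathbf x^*$. From now on, distances are in the maximum norm, and $\|\cdot\|_O$ is that norm on the coordinates in $O$ (zero if $O=\emptyset$). We begin with some definitions.

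**Definition 1.** *A* cluster *is a connected set of edges with one or two* ports*: its top node, and possibly one of its leaves, called the bottom port. Its other nodes are* inner *and have all their edges in the cluster. A vector $a$ of port values is* feasible *if the top value is at least the bottom value. For feasible $a$, let $x(a)$ minimize $\frac12\sum_{u\text{ inner}}(x_u-v_u)^2$ subject to the order constraints of the cluster and the port values $a$.*

Section 3 shows that this minimum has the form $\text{const}-\sum_z\int_0^{a_z}g_z$. Here $g_z$, the *force* at port $z$, is continuous, nonincreasing and piecewise linear. It also shows that each $x_u(a)$ is built from constants and coordinates of $a$ by taking minima and maxima. Thus $x(a)$ is nondecreasing and 1-Lipschitz in $a$.

We use the parameters
$$d_j=16^j,\qquad s_j=d_1\cdots d_j,\qquad \theta_j=s_j^{3/4},\qquad \varepsilon_j=\frac1{1000j^2},$$
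$$E_j=\prod_{i\le j}(1+\varepsilon_i)-1,\qquad \beta_j=\frac1{10}\prod_{i\le j}(1-\varepsilon_i)^4,\qquad \gamma_j=(1-\varepsilon_j)\beta_{j-1}.$$
They satisfy $E_j\le E:=1/500$, $0.099\le\beta_j\le0.1$, and
$$\beta_j+\varepsilon_j/50\le(1-\varepsilon_j)\gamma_j. \tag{2}$$
At level $j$, the notation $O^*$ hides a factor $2^{O(j\log(j+1))}$. Since $s_j=4^{j(j+1)}$, we have $\sum_{k\ge j}O^*(s_k^{-c})=O^*(s_j^{-c})=O(1)$ for each fixed $c>0$.

The next three lemmas are proved in Section 3.

**Lemma 1.** *In $O(p)$ time one can build partitions of the edges into clusters, at levels $0,\dots,J$, with the following properties. Level $0$ consists of single edges, with both ends as ports. Level $J$ is the whole tree, with the single port $0$. Level $j\ge1$ has $O^*(p/s_j)$ clusters, each a union of at most $d_j$ clusters of level $j-1$.*

These smaller clusters are the *parts* of the cluster, and their ports form its *skeleton*. We write $y|_i$ for the restriction of $y$ to the ports of part $i$.

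**Definition 2.** *A* sketch *of a level-$j$ cluster gives each port a continuous, nonincreasing, piecewise linear function $\tilde g_z\ge g_z$. These functions have $O^*(\sqrt{s_j})$ pieces and satisfy the shape conditions (S1) and (S2) of Section 3.*

**Lemma 2 (composition).** *Given sketches of the parts of a level-$j$ cluster, one can compute in $O^*(\sqrt{s_j})$ time nonincreasing piecewise linear functions $\hat g_z\ge g_z$ and a nondecreasing map $a\mapsto\tilde x(a)$. Here $\tilde x(a)$ is a heap-ordered vector on the skeleton, it can be evaluated in $O(d_j)$ time, and $\tilde x(a)\ge x(a)$.*

*Moreover, let $x=x(a)$, and let $\psi$ be nondecreasing with $\psi(y)\ge y$. If $\tilde g_u(\psi(x_u))\le g_u(x_u)$ at every port $u$ of every part, then*
$$\hat g_z(\psi(a_z))\le g_z(a_z)\quad\text{and}\quad\tilde x(\psi(a))\le\psi(x).$$

**Lemma 3 (compression).** *Let $\hat g_z$ be affine on a closed interval $Z_z$, possibly a point. In $O^*(\sqrt{s_j})$ time one can compute a sketch with $\tilde g_z\ge\hat g_z$ and*
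$$\tilde g_z\big(\lambda+\varepsilon_j\operatorname{dist}(\lambda,Z_z)\big)\le\hat g_z(\lambda)\quad\text{for all }\lambda.$$

**Definition 3.** *A* box *is a nonempty set of feasible vectors obtained by restricting each coordinate to a closed interval. We write $K[z]$ for the projection of a box $K$ on port $z$.*

A bounded box has a least and a greatest element. We also use the following fact.

**(B)** *The distance from a feasible $y$ to a box equals the largest distance $\Delta$ from a coordinate of $y$ to its defining interval.*

Indeed, for any $c$ in the box, the coordinatewise median of $y-\Delta$, $c$ and $y+\Delta$ lies in the box.

**Definition 4.** *A* summary *consists of a sketch, a radius $\delta\ge0$, a box $B$, and a status for each port. A port is either* open*, with a guess $t_z\in\mathbb R$, or* closed*, with an interval $Z_z$ called its window. The* load *of the summary is*
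$$\ell(a)=\delta+\operatorname{dist}(a,B),\qquad \ell(K)=\max_{a\in K}\ell(a).$$
*A level-$j$ summary is* valid *if, for all feasible $a$:*

- **(V1)** *$\tilde g_z(a_z+E_j\ell(a))\le g_z(a_z)$ at every port;*
- **(V2)** *at a closed port, $\tilde g_z$ and $g_z$ are the same affine function on $Z_z$;*
- **(V3)** *at an open port, $|t_z-a_z|\le2j\,\ell(a)$.*

**Definition 5.** *A* workspace *of a cluster consists of a box $K$ and, for each part $i$, a box $K_i$ and a state of that part. A* state *consists of a workspace, a summary, the election records described below, and possibly a second,* pending *workspace.*

Records are never overwritten. An update creates a new record that points to the unchanged old ones, so a workspace is copied by copying a pointer. For the cluster under discussion, $O$ denotes its set of open ports. With $\ell_i$ the load of part $i$, we put
$$L(y)=\max_i\ell_i(y|_i),\qquad L^*=\max_i\ell_i(K_i).$$

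### 2.1 Proposed Algorithm

The algorithm uses four operations on a workspace.

**Narrow.** For $a\in K$, let $\bar a\in K$ be obtained by raising a closed top coordinate to its maximum over $K$, and lowering a closed bottom coordinate to its minimum. Let $b^-$ and $b^+$ be the least and greatest of the vectors $\bar a$. Put $e=2E\,L(\tilde x(b^-))$. For each open port $u$ of each part $i$, add to $K_i$ the constraint
$$\tilde x_u(b^-+e)-e\ \le\ y_u\ \le\ \tilde x_u(b^+). \tag{3}$$

**Refine($\rho$).** Run Narrow, and return if $L^*\le\rho$. Otherwise call Visit($i,K_i$) for a part with $\ell_i(K_i)=L^*$, and repeat.

**Elect($\rho$).** Treat each open port $z$ as follows.

- Its *voters* are the open ports $u$ of parts $i$ with $\operatorname{dist}(K_i[u],K[z])\le\rho$. The *ballot* of such a voter is its current guess.
- If there are none, its voters are the breakpoints of $\hat g_z$ in the interior of $K[z]$. Each is its own ballot.
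- If there are none of these either, close $z$ with window $K[z]$.

An *election* records all current ballots and sets $t_z$ to their median. A recorded ballot is *withdrawn* once its voter has ceased to be a voter or has held a new election itself. If $z$ stays open, it holds an election when it has no guess yet, or when at least half of its recorded ballots are withdrawn.

**Summarize($\rho$).** Form a summary with radius $\rho$, box $K$, and the current statuses. Its sketch comes from Lemmas 2 and 3. At a closed port $Z_z$ is the window, and at an open port it is any point of $K[z]$. The summary keeps pointers to the summaries of the parts.

---

**Algorithm 1** A Linear-Time Algorithm: Alta

1. Build the hierarchy. Give each edge the zero sketch, radius $0$, the box of all feasible vectors, and closed ports with window $\mathbb R$.
2. Let all boxes $K$ and $K_i$ consist of the feasible vectors with coordinates in $[v_{\min},v_{\max}]$. For $j=1,\dots,J-1$, run Elect and Summarize on each level-$j$ cluster with $\rho=v_{\max}-v_{\min}$.
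3. *(Main loop.)* In the level-$J$ cluster, set $K=\{v_{\max}\}$, regard the port as open, and run Refine(0).
4. From the top down, assign the values $\tilde x(a)$ to each skeleton, where $a$ holds the port values already assigned. Below level $J$, use the summaries reached through the stored pointers.
5. Return the positive part of the resulting vector.

---

**Algorithm 2** Visit($C,K'$), for a cluster $C$ of level $j$

1. Set $\sigma=\ell(K')$ and $\rho=(1-\varepsilon_j)\sigma$. If there is a pending workspace whose box contains $K'$, *adopt* it as the workspace. Clear the pending slot and set $K=K'$.
2. Run Refine($\rho$).
3. Run Elect($\rho$), and make Summarize($\rho$) the summary of $C$.
4. *(Trial.)* Choose $c\in K'$ minimizing $\|c-t\|_O$, and let $r_0$ be the minimum. Set $r=\rho$. On a copy of the workspace, repeat the following *round* while $r>r_0$:
   - (a) set $r=\max\{r_0,\ \min\{(1-\varepsilon_j)r,\ 4L(\tilde x(c))\}\}$;
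   - (b) add the constraint $\|y-c\|_O\le\gamma_jr$ to $K$, and run Refine($r$);
   - (c) if Summarize($r$) has load at most $\rho$ on $K'$, make it the summary of $C$.
5. Store the copy as the pending workspace.

---

Trials have a budget. A visit is *owned* by the innermost trial in progress when it starts, or by the main loop if there is none. When a level-$i$ visit completes, it adds $\theta_i$ to a counter of its owner. When the counter of a level-$j$ trial reaches $\theta_j$, the trial jumps to Step 5. The visits it owns that are still in progress are then *interrupted*: they return with their current workspaces and their old summaries. At most one visit per level is interrupted, so
$$\text{the values $\theta_i$ of all visits owned by a level-$j$ trial sum to at most }2\theta_j. \tag{4}$$

### 2.2 Illustration & Justification

Suppose that the breakpoints of a force approach the true port value at widely separated scales. Without Step 4, the cluster could be visited once per breakpoint. However, the median breakpoint is then an excellent guess at about half of these scales. The trial uses the guess to pass through many scales at once. Its summary remains valid if the guess is wrong, because the load accounts for the distance to the assumed box.

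The following facts are immediate along the history of any state, which excludes discarded workspaces. Boxes only shrink, they are cut only in open coordinates, and closed ports stay closed. A completed visit leaves a summary with $\ell(K')\le\rho$. Hence $\rho$ drops by a factor $1-\varepsilon_j$ or more from one completed visit to the next.

We call a level-$j$ visit *centered at $a$* if $a\in K'$ and $\|y-a\|_O\le\beta_j\sigma$ for all $y\in K'$, with $O$ taken at the start of the visit.

**Lemma 4.** *The following hold throughout the execution.*

1. *In every workspace, $x(a)|_i\in K_i$ for all $a\in K$.*
2. *Let $a\in K$ and $\|y-a\|_O\le\eta$ for all $y\in K$. After Narrow, for each open port $u$ of each part $i$, every point of $K_i[u]$ is within $\max(\eta,4EL^*)$ of $x_u(a)$.*
3. *Suppose Refine($\rho$) runs at level $j$ with $a\in K$ and $\|y-a\|_O\le\beta_{j-1}\rho$ on $K$. Then the visits it issues are centered at the restrictions of $x(a)$, and so are those issued recursively through Step 2. Every visit is centered at some vector.*
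4. *Every summary is valid. If a port $z$ has no voters of the first kind, then $\hat g_z=g_z$ on $K[z]$.*

**Proof:** We use induction over the execution. Initially, claim 1 holds because clipping to $[v_{\min},v_{\max}]$ preserves the constraints and does not increase the objective. The level-0 summaries are valid.

By (V1) for the parts, Lemma 2 with $\psi(y)=y+e$ gives
$$x(a)\le\tilde x(a)\le\tilde x(a+e)\le x(a)+e\qquad\text{whenever }e\ge E\,L(x(a)). \tag{5}$$
Since $L$ is 1-Lipschitz, it follows that
$$\tfrac12L(x(a))\le L(\tilde x(a))\le2L(x(a)). \tag{6}$$

*Claims 1 and 2.* Let $u$ be an open port of a part. If $z$ was closed by Elect($\rho^\circ$) in a box $K^\circ$, then $u$ was not a voter, so
$$|x_u(a)-a_z|>\rho^\circ\qquad\text{for all }a\in K^\circ. \tag{7}$$
On the segment from $a\in K$ to $\bar a$, only closed coordinates move, and $x_u$ never equals one of them. So $x_u$ takes finitely many values there, and continuity gives $x_u(a)=x_u(\bar a)$.

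By (6), the number $e$ in Narrow is at least $E\,L(x(b^-))$. Thus (5) yields
$$\tilde x_u(b^-+e)-e\le x_u(b^-)\le x_u(a)\le x_u(b^+)\le\tilde x_u(b^+),$$
and Narrow preserves claim 1. The other operations can only shrink $K$ or switch to an adopted workspace, so they preserve it too.

Claim 1 and (6) give $e\le4EL^*$ and $L(x(\bar a))\le L^*$, with $L^*$ taken after narrowing. Put $\eta'=\max(\eta,4EL^*)$. As $b^+\le\bar a+\eta'$, (5) bounds the upper end of (3) by $x_u(a)+\eta'$. As $b^-\ge\bar a-\eta$, the lower end is at least
$$x_u(b^-+e)-e\ge x_u(a)-\max(\eta-e,0)-e\ge x_u(a)-\eta'.$$

*Claim 3.* An issued visit has $\sigma=L^*>\rho$. It is centered by claim 2, since $4E\le\beta_{j-1}$. The hypothesis passes to Step 2 of a centered level-$i$ visit, because $\beta_i\le(1-\varepsilon_i)\beta_{i-1}$. It holds in the main loop with $a=v_{\max}$, and in every round with $a=c$. So all visits are centered.

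In particular, the open coordinates of $K'$ have width at most $\rho/2$ in every visit. Whenever Elect($\rho$) or Summarize($\rho$) runs, including in a round or in the initialization, we have $L^*\le\rho$, and the open coordinates of $K$ have width at most $\rho$.

*Claim 4.* Consider a new summary with load $\ell$. Claim 1 and the Lipschitz property give $L(x(a))\le\ell(a)$. Lemma 2 then gives $\hat g_z(a_z+e)\le g_z(a_z)$ for $e=E_{j-1}\ell(a)$. Also $\operatorname{dist}(a_z,Z_z)\le\ell(a)$ at both open and closed ports. By Lemma 3, the shift needed after compression is at most $e+\varepsilon_j(e+\ell(a))=E_j\ell(a)$. This is (V1).

Next, suppose $z$ has no voters of the first kind during Elect($\rho^\circ$) in a box $K^\circ$. Consider that moment, or any later Summarize($\rho$) in a box $K$. Then $\rho\le\rho^\circ$, and $K$ arises from $K^\circ$ by cutting coordinates of width at most $\rho^\circ$. For $a\in K^\circ$, fact (B) gives $\operatorname{dist}(a,K)\le\rho^\circ$, so $L(x(a))\le2\rho^\circ$. Define
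$$\psi(y)=\begin{cases}\min(y+\rho^\circ,a_z),&y\le a_z,\\ y+\rho^\circ,&y>a_z.\end{cases}$$
If $\psi(x_u)=x_u+\rho^\circ$, the hypothesis of Lemma 2 at $u$ follows from (V1). Otherwise $|x_u-a_z|\le\rho^\circ$. Since this port of the part was not a voter, it was already closed. By claim 1, $x_u$ lies in its window, so the hypothesis follows from (V2).

As $\psi(a_z)=a_z$, Lemma 2 shows that $\hat g_z=g_z$ on $K^\circ[z]$. If $z$ was closed in $K^\circ$, this function is affine there and Lemma 3 leaves it unchanged. This proves (V2) and the last assertion.

Finally, after Elect, fewer than half of the recorded ballots are withdrawn, so $t_z$ lies between two current ballots. By (V3) for the parts, a ballot of the first kind is within $2(j-1)\rho$ of every point of $K_i[u]$. It is therefore within $2j\rho$ of every point of $K[z]$. The latter is also true of a ballot of the second kind. For a summary made in a round, $\|t-y\|_O\le r_0+\gamma_jr\le2r$ on its box. In all cases (V3) follows by the triangle inequality. $\square$

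**Theorem 1.** *When Alta stops, it returns $\pi_P(\mathbf v)$.*

**Proof:** On any cluster, $\mathbf x^*$ equals $x(a)$, where $a$ is the restriction of $\mathbf x^*$ to the ports. We call this $a$ the *true* port vector. The main loop ends with $L^*=0$, so (5) gives $\tilde x=\mathbf x^*$ on the top skeleton.

Each part now has load zero at its true port vector. Its summary thus has radius zero, and its box contains that vector. By Lemma 4(1), the summaries from which it was composed also have load zero at their true port vectors. Induction down the levels shows that Step 4 recovers $\mathbf x^*$. $\square$

## 3 Computing the Clusters and Sketches

**Proof of Lemma 1:** We show how to split a rooted tree with $m>d$ edges into at most $7m/d$ clusters of at most $d$ edges, in $O(m)$ time.

Working upward, each node $u$ receives one group of edges from each child. Suppose these groups have fewer than $d$ edges in total, and at most one of them has a bottom port. Then $u$ passes up their union together with its parent edge. Otherwise, and always at the root, we *mark* $u$. Each received group with a bottom port then becomes a cluster. The others are packed in order into clusters, a new one being started when the size would exceed $d$. A marked node passes up its parent edge alone, with itself as bottom port.

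At most $m/d$ marked nodes receive $d$ or more edges. Every other marked non-root node has marked descendants below two different children. So there are at most $2m/d$ marked non-root nodes, and at most $2m/d$ clusters with a bottom port. Two consecutive packed clusters at a node have more than $d$ edges together, so there are at most $2m/d+(2m/d+1)$ packed clusters. The total is at most $7m/d$.

To build level $j$, view each cluster of level $j-1$ as an edge, ending in a dummy leaf if it has one port. Apply the procedure with $d=d_j$, or take the whole tree if it has at most $d_j$ edges. Level $j<J$ has at most $7^jp/s_j$ clusters, and these numbers sum to $O(p)$. Also $s_J\le7^{J-1}d_Jp$, which covers level $J$. $\square$

**Merging clusters.** Write $F$ for the force at the top port and $G$ for the force at the bottom port. A single edge has $F=G=0$.

Let $A$ be a cluster with top port $o$ and bottom port $u$. Let $B_1,\dots,B_k$, with $k\ge0$, be edge-disjoint clusters with top port $u$ that cover the child edges of $u$. Suppose that at most one of them, $B$, has a bottom port $q$. Put
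$$f(\lambda)=G_A(\lambda)+v_u-\lambda+\sum_iF_{B_i}(\lambda),$$
and let $\xi$ be the unique zero of $f$. The union of these clusters satisfies
$$F=F_A+\max(f,0),\qquad G=G_B+\min(f,0),\qquad x_u=\min(x_o,\max(x_q,\xi)). \tag{8}$$
If there is no $B$, we omit $G$ and read $x_q=-\infty$. To verify (8), let $\Phi'=-f$. The minimum of $\Phi$ over $[x_q,x_o]$ is attained at the stated $x_u$, and equals $\Phi(\min(\xi,x_o))+\Phi(\max(\xi,x_q))-\Phi(\xi)$.

A cluster is assembled from its edges, or from its parts, in three stages. First merge at the nodes off the path between its ports, from the leaves up. Then merge along that path, from the top down. Finally, add the forces that meet at the top port. This proves the claims following Definition 1.

The force $F$ is always convex. Indeed, deleting the bottom port and its edge does not affect the formula for $F$. The remaining cluster is assembled from the leaves up with $A$ always a single edge, and then (8) preserves convexity.

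**Shape conditions.** The *steepness* of a linear piece is the absolute value of its slope. A *rise* is an increase of steepness at a breakpoint, read from left to right. For a level-$j$ cluster with $n_C\le s_j$ inner nodes, we require:

- **(S1)** $\tilde F$ is convex and vanishes for large $\lambda$. Its nonzero steepness values lie in $[1,n_C]$.
- **(S2)** $\tilde G$ vanishes for sufficiently negative $\lambda$. The steepness of each piece is at least the number of rises to its left. The sizes of all rises sum to at most $jn_C$.

**Proof of Lemma 2:** We assemble the cluster by (8), using the sketches of the parts in place of their forces. After each merge, we replace the new top function by its greatest convex minorant. The zeros $\tilde\xi$ of the functions $\tilde f$ define $\tilde x$ through (8). There are at most $d_j$ merges, on functions with $O^*(\sqrt{s_j})$ pieces, which gives the time bound.

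Each computed function dominates the true one. The convex minorant preserves this, because the true $F$ is convex. Thus $\tilde\xi\ge\xi$ and $\tilde x\ge x$.

Suppose the inequalities involving $\psi$ hold for the inputs of a merge. Then $\tilde f(\psi(x_u))\le f(x_u)$. If $x_u<x_o$, then $f(x_o)<f(x_u)\le0$. So in all cases
$$\max(\tilde f(\psi(x_o)),0)\le\max(f(x_u),0)=\max(f(x_o),0).$$
Likewise $\min(\tilde f(\psi(x_q)),0)\le\min(f(x_q),0)$. This is immediate if $x_q=x_u$, and otherwise $f(x_q)>0$. Taking a minorant preserves these inequalities, so they hold for the output.

We prove $\tilde x(\psi(a))\le\psi(x)$ in reverse order of merging. If $x_u=x_o$, then $\tilde x_u\le\tilde x_o\le\psi(x_u)$. Otherwise $f(x_u)\le0$, so $\tilde\xi\le\psi(x_u)$. Since also $\tilde x_q\le\psi(x_q)\le\psi(x_u)$, the claim follows from (8). $\square$

**Proof of Lemma 3:** We first check that the composed functions satisfy (S1) and (S2).

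Before convexification, a new top function vanishes on some ray $[\zeta,\infty)$ and has steepness at least 1 to the left of it. Its convex minorant is therefore at least $\max(\zeta-\lambda,0)$, and keeps both properties. The minorant also keeps the steepness at $-\infty$. By (8) and induction, that steepness is at most the number of inner nodes, since bottom functions are flat at $-\infty$. This gives (S1).

The function $\min(\tilde f,0)$ has one rise at $\tilde\xi$, and its later rises occur at rises of $\tilde G_A$. To the right of $\tilde\xi$, its steepness exceeds that of $\tilde G_A$ by at least 1. So its steepness is at least its number of earlier rises, and this property is preserved by sums. Its total rise is at most that of $\tilde G_A$ plus $1+\sum_in_{B_i}$. Along the path, these extra terms count disjoint sets of inner nodes. The final total is thus at most $(j-1)n_C+n_C$, which gives (S2).

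To compress, keep the function on $Z_z$. Moving outward on each side, group the pieces into maximal runs whose largest steepness is at most $1+\varepsilon_j$ times the smallest. Flat pieces keep their length. Replace every other run by one piece with the same vertical extent, using the smallest steepness of the run on the right side and the largest on the left side.

This moves the point of the graph above $\lambda$ to the right, by between $0$ and $\varepsilon_j\operatorname{dist}(\lambda,Z_z)$. Both stated inequalities follow. The new steepness sequence is a subsequence of the old one, up to repetitions, so (S1) and (S2) persist.

It remains to count runs. Except for the last one on each side, a run and the piece following it contain two steepness values with ratio above $1+\varepsilon_j$. A stretch of monotone steepness in $[1,js_j]$ therefore meets $O^*(1)$ runs. This handles $\tilde F$. It also gives $O^*(\sqrt{s_j})$ runs for $\tilde G$ up to its $\lceil\sqrt{s_j}\rceil$-th rise. Beyond that rise, the steepness is at least $\sqrt{s_j}$, so each such run uses at least $\varepsilon_j\sqrt{s_j}$ of the total variation of the steepness. That variation is at most $2js_j$, which leaves $O^*(\sqrt{s_j})$ further runs. $\square$

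## 4 Bounding the Running Time

Narrow, Elect and Summarize each take $O^*(\sqrt{s_j})$ time at level $j$. The main task is therefore to count visits.

**Lemma 5.** *A round that issues a visit has radius at least $1-\varepsilon_j$ times the previous radius. There are at most $O(1/\varepsilon_j)$ consecutive rounds without a visit. Every visit terminates.*

**Proof:** Put $D=L(\tilde x(c))$ at the start of a round. The summary box of a part is the box of its last completed visit (or its initial box), cut only in open coordinates. By (B), its load on $K_i$ depends only on those coordinates. After the first Narrow, Lemma 4(2) and (6) thus give
$$D/2\le L^*\le2D+\max(\gamma_jr,4EL^*).$$
If $r\ge4D$, this implies $L^*\le r$, and no visit occurs. If $r<4D$, Step 4(a) has kept at least a fraction $1-\varepsilon_j$ of the radius.

In consecutive rounds without visits, $D$ is constant and $r\ge D/2$. After the first of them, either $r\le4D$ or the trial ends. This gives the second assertion.

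For termination, use induction on the level. Refine($\rho$) with $\rho>0$ ends, since each completed visit reduces one $\ell_i(K_i)$ by a fixed factor and none increases. A round with $r=0$ issues no visit. The budget bounds the number of visits in a trial. $\square$

We now fix the execution up to the end of any iteration of the main loop, and define *surviving* visits from the top level down. Visits issued by the main loop survive. So do the visits issued in Step 2 of a surviving visit. Visits issued in its trial survive if the next surviving visit to the same cluster adopts the pending workspace.

Each surviving visit starts from the state left by the previous surviving visit to that cluster. Its box contains the true port vector. This follows from Lemma 4(1) by induction down the levels, since the boxes of an adopted trial contain the box of the adopting visit.

**Lemma 6.** *Over the initialization and the surviving visits, a level-$j$ port holds $O^*(1)$ elections.*

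**Proof:** Let $R_j$ be the largest such number, with $R_0=0$. The set of voters of the first kind only shrinks, and has at most $2d_j$ members. Consider the elections held while its size lies in $(2^{k-1},2^k]$. These voters cast at most $2^kR_{j-1}$ ballots in all. Between two such elections, more than $2^{k-2}$ ballots are permanently withdrawn. So there are at most $4R_{j-1}+1$ such elections, for each of $O(j)$ values of $k$.

By Lemma 4(4), voters of the second kind are breakpoints of the fixed function $g_z$, of which there are $O(s_j)$ by (8). Their number at least halves between elections. Hence $R_j\le O(j)R_{j-1}+O(j^2)$, which gives $R_j=O^*(1)$. $\square$

Consider the trial of a completed surviving visit at level $j$. Let $a$ be the true port vector. If there is a next surviving visit to this cluster, let $K''$ be its box and $\sigma''\le\rho$ its value of $\sigma$. We use three terms:

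- The trial is *misguided* if the next visit exists and $\|t-a\|_O>\varepsilon_j\sigma''/100$.
- A surviving visit is *loose* if it is not centered at the true port vector.
- The trial is *regular* if the next visit exists, the trial is not misguided, and neither its own visit nor the next one is loose.

**Lemma 7.**

1. *Each level-$j$ cluster has $O^*(1)$ misguided trials.*
2. *Every loose visit is owned by a misguided trial.*
3. *Every regular trial exhausts its budget and is adopted.*

**Proof:** *Claim 1.* By Lemma 6, there are $O^*(1)$ periods in which $O$ and $t$ stay constant. Fix one and put $\Delta=\|t-a\|_O$. By (V3), each completed visit in it has $\rho\ge\Delta/(2j)$. After the first misguided trial of the period, each has $\rho<100\Delta/\varepsilon_j$. Since $\rho$ drops by a factor $1-\varepsilon_j$ each time, there are $O^*(1)$ such visits.

For the other claims, take a trial that has a next visit and is not misguided. As $a\in K'$, we have $r_0\le\|t-a\|_O$. Hence
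$$r_0<\sigma''\qquad\text{and}\qquad\|c-a\|_O\le\varepsilon_j\sigma''/50. \tag{9}$$
Let $r_1$ be the radius of its last completed round, or $\rho$ if there is none. By Lemma 5, every round has $r\ge(1-\varepsilon_j)r_1$, including one cut off by the budget.

*Claim 2.* Suppose the trial is adopted. Then $K''$ lies in all its boxes, so $\sigma''$ is the radius of the summary it left. If $r_1\le\rho/2$, the last completed round passes the test in Step 4(c), because the open coordinates of $K'$ have width at most $\rho/2$. Then $\sigma''=r_1$. Otherwise $\sigma''\le\rho<2r_1$. In both cases, $\sigma''\le4r$ in every round.

The box of each round contains $a$, and by (9) its points satisfy
$$\|y-a\|_O\le\gamma_jr+0.08\,\varepsilon_jr\le\beta_{j-1}r.$$
By Lemma 4(3), the trial owns no loose visit. Neither does the main loop. Since every surviving visit is owned by the main loop or by an adopted trial, the claim follows.

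*Claim 3.* Suppose the trial is regular. Both visits are centered at $a$, so (2) and (9) give
$$\|y-c\|_O\le\gamma_j\rho\ \text{ on }K',\qquad\|y-c\|_O\le(1-\varepsilon_j)\gamma_j\sigma''\ \text{ on }K''. \tag{10}$$
By (B), a round's summary has load at most $r+\gamma_j(\rho-r)\le\rho$ on $K'$, so it passes Step 4(c). The summary left by the trial therefore has radius $r_1$ and box $\{y\in K':\|y-c\|_O\le\gamma_jr_1\}$. Using (B) and (10) again,
$$\sigma''\le r_1+\gamma_j\max(\sigma''-r_1,0),$$
which forces $\sigma''\le r_1$. By (9), $r_1>r_0$, so the trial was stopped by its budget. Its last round had $r\ge(1-\varepsilon_j)\sigma''$. By (10), the box of that round contains $K''$, and the trial is adopted. $\square$

**Theorem 2.** *For every rooted tree with $p$ nodes and every $\mathbf v\in\mathbb R^p$, Alta computes $\pi_P(\mathbf v)$ in $O(p)$ time and space.*

**Proof:** Let $N_j$ be the number of completed surviving visits at level $j$, and $Y_j$ the number of their trials that are not regular. Let $U_j$ be the number of loose visits at level $j$.

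By Lemma 1, Lemma 7(1–2) and (4),
$$U_j\theta_j\le\sum_{k>j}O^*(p/s_k)\cdot2\theta_k=O^*(ps_j^{-1/4}).$$
A trial that is not regular is the last of its cluster, or is misguided, or is adjacent to a loose visit. Thus $Y_j\le O^*(p/s_j)+2U_j$, and
$$Y_j\theta_j=O^*(ps_j^{-1/4}). \tag{11}$$

By Lemma 7(3), a regular level-$j$ trial owns completed surviving visits whose values $\theta_i$ sum to at least $\theta_j$. Each visit has one owner, so
$$N_j\theta_j\le Y_j\theta_j+\sum_{i<j}N_i\theta_i.$$
With (11), this gives $N_j\theta_j=O(2^jp)$. At most $\sum_{k>j}N_k$ surviving level-$j$ visits are interrupted. In total,
$$\text{level $j$ has }O^*(ps_j^{-3/4})\text{ surviving visits.} \tag{12}$$

We next turn these counts into time. Charge each visit for its own fixed operations and its initial rounds without visits. Charge it also for the iteration of Refine that issued it and, if it was issued in a round, for the overhead of that round and the rounds without visits that follow. By Lemma 5, a level-$j$ visit is charged $O^*(\sqrt{s_{j+1}})=O^*(\sqrt{s_j})$, which is $O(\theta_j)$. These charges cover the main loop except for its last Narrow. By (12), the surviving visits cost $\sum_jO^*(ps_j^{-1/4})=O(p)$.

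Let $T_j$ be the largest total charge of the visits inside one level-$j$ trial, including those in nested trials. By (4),
$$T_j\le2\theta_j\max_{i<j}\big(O(1)+T_i/\theta_i\big),$$
so $T_j=O^*(\theta_j)$. Every non-surviving visit lies inside an unadopted trial of a completed surviving visit, and such a trial is not regular. By (11), these visits cost at most $\sum_jY_jT_j=O(p)$.

These bounds do not depend on the iteration at which we fixed the execution. Hence the main loop stops within $O(p)$ time. The hierarchy costs $O(p)$. The initialization, the last Narrow and the recovery of $\mathbf x^*$ cost $O(p)+\sum_jO^*(ps_j^{-1/2})=O(p)$. Space is bounded by time, and Theorem 1 gives correctness. $\square$

## 5 Conclusion

We have shown that the projection onto a nonnegative max-heap can be computed exactly in deterministic linear time on every rooted tree. This improves the $O(p^2)$ bound of [1] and the $O(p\log p)$ bound that follows from [2]. It is optimal, since the output has $p$ entries. The same algorithm solves unweighted least-squares isotonic regression on rooted trees.

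The result is asymptotic: the constants are very large, and we have not implemented the algorithm. The size of the sketches depends on the slopes being polynomially bounded, so the proof does not cover arbitrary real weights, which [2] allows. Extending the deterministic bound to such weights, and finding a simpler algorithm, are natural next steps.
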